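# Half the Steps Suffice: Recovering Weighted Graphs from Return Probabilities of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probabilities of random walks are standard node features in graph learning. Zhang, Wang, Xiang, Huang and Nehorai proved that, on $n$ nodes, the first $n$ steps determine the spectrum and, under a simplicity assumption, the absolute values of the eigenvector entries. We prove that $\lceil n/2\rceil+1$ steps determine almost every weighted graph itself, up to isomorphism and scale, while $\lfloor n/2\rfloor$ steps almost never do. The threshold is thus exact for even $n$ and known within one step for odd $n$. On every connected non-bipartite edge set, $n-1$ steps determine the graph for almost all weights. Finally, there are simple unweighted graphs that agree for $n-7$ steps and have different spectra.

## 1 Introduction

Learning methods for graphs need node descriptors that do not depend on how the nodes are numbered. One such descriptor is the return probability feature (RPF), which lists the probabilities that a random walk is back at its starting node after $1,\dots,S$ steps. It underlies the RetGK kernels of Zhang et al. [1] and the random walk encodings of graph neural networks [2].

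Theorem 1 of [1] considers two connected weighted graphs with $n$ nodes, equal volume and equal $n$-step RPF. It shows that they have equal RPF of every length and equal spectra. If the nonzero eigenvalues have distinct magnitudes, the corresponding eigenvectors also agree entrywise in absolute value. Three questions remain. (i) The signs of the entries are lost, so is the graph itself determined? (ii) How many steps does a typical graph need? (iii) How many are needed in the worst case?

In this work, we address all three. Our main result (Theorem 1) says that, for almost every weighted graph, the number of steps can be halved and the conclusion strengthened to isomorphism. A lower bound matches it exactly for even $n$ and within one step for odd $n$. Theorem 2 recovers the signs on every connected non-bipartite edge set, however sparse. Theorem 3 shows that the halving is impossible in the worst case, even for unweighted graphs.

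**Related work.** For a single pair of nodes, Fuhlbrück et al. [3] show that about $2n$ closed walk counts are sufficient, and sometimes necessary, to decide whether all counts agree. Liu et al. [4] study this node-level question for return probabilities. When all nodes are matched, a cycle and two cycles of half its length agree for about $n/2$ steps, and another linear lower bound appears in [5]. Bao et al. [6] show that RPF is no stronger than the 2-dimensional Weisfeiler–Leman test.

Almost all unweighted graphs are determined by the walk counts between pairs of nodes [7], and by the generalized spectrum [8]. Both invariants use walks that are not closed. On manifolds with simple spectrum, the heat kernel diagonal at all times determines the metric [9]. There the signs are fixed through nodal domains. Generic simplicity and nonvanishing results for weighted Laplacians are given in [10, 11]. We know of no earlier determination of the number of steps that a generic weighted graph needs.

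Our proofs adapt several known ideas. The comparison of generic points in one fibre follows Connelly's work on global rigidity [12]. Differentiating observations along a vector field is standard in nonlinear observability [13]. Galois conjugation of eigenvectors is classical (see [14] for a recent use). Our rescaling argument is in the spirit of Zalcman's lemma [15].

**Organization.** Section 2 fixes notation. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Background

### 2.1 Graph concepts

A graph $G$ on $[n]=\{1,\dots,n\}$, $n\ge2$, is given by a symmetric nonnegative matrix $A_G=(w_{ij})$ with positive degrees $d_i=\sum_jw_{ij}$. Loops are allowed, as in the experiments of [1], and a graph with a loop is not bipartite. Put
$$D_G=\operatorname{diag}(d_i),\qquad \mathrm{Vol}_G=\sum_id_i,\qquad P_G=D_G^{-1}A_G,\qquad B_G=D_G^{-1/2}A_GD_G^{-1/2}.$$
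Then $P_G^s(i,i)=B_G^s(i,i)$. The multiset of the $n$ vectors $(P_G^s(i,i))_{s=1}^S$ is denoted $\mathrm{RPF}_G^S$.

We say that **$S$ steps determine $G$** if every graph $H$ with $\mathrm{RPF}^S_H=\mathrm{RPF}^S_G$ is isomorphic to $G$ after all its weights are multiplied by one constant. Nothing else is assumed about $H$. If the volumes are equal, as in [1], the constant is $1$.

A *sign matrix* is a diagonal matrix $\sigma$ with entries $\pm1$. We write $\tilde M\sim M$ if $\tilde M=\sigma M\sigma$ for some sign matrix. For connected $G$,
$$B_H\sim B_G\quad\Longrightarrow\quad A_H=cA_G\ \text{ for some }c>0.\tag{1}$$
Indeed, nonnegativity gives $B_H=B_G$. The eigenvalue $1$ is simple, so its eigenvectors $D_H^{1/2}\mathbf 1$ and $D_G^{1/2}\mathbf 1$ are proportional.

### 2.2 Generic matrices

Let $\mathrm{Sym}_n$ be the space of complex symmetric matrices, of dimension $N=n(n+1)/2$. Let $m_s(M)\in\mathbb C^n$ be the diagonal of $M^s$, and let $\Phi_S=(m_1,\dots,m_S)$. An *$S$-mate* of $M$ is a matrix $\tilde M\in\mathrm{Sym}_n$ with $\Phi_S(\tilde M)=\Phi_S(M)$.

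A matrix is *generic* if its $N$ entries on and above the diagonal are algebraically independent over $\mathbb Q$. A graph $G$ is *generic* if $A_G$ is. Lebesgue-almost every graph is generic, and in such a graph every pair, loops included, has positive weight. More generally, $G$ has *generic edge weights* if its nonzero weights are algebraically independent. This holds for almost all weights on any fixed edge set.

We use two standard facts.

* **(F1)** A field automorphism of $\mathbb C$ carries any generic matrix to any other. So if all $S$-mates of one generic $M$ are $\sim M$, the same holds for every generic $M$.
* **(F2)** At a generic point, the differential of a rational map defined over $\mathbb Q$ has maximal rank. This rank equals the transcendence degree of the image point and the dimension of the Zariski closure of the image. The image point is a smooth point of that closure.

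## 3 Informativeness of Return Probabilities

### 3.1 What RPF determines

**The spectrum.** We begin with an elementary sharpening of [1, Theorem 1]. It saves one step and needs no assumption on connectivity, volume or multiplicities.

**Proposition 1.** *Let $G,H$ be graphs on $[n]$, and let $\tau$ be a permutation with $P_G^s(i,i)=P_H^s(\tau(i),\tau(i))$ for all $i$ and all $s\le n-1$. Then this equality holds for all $s$, the matrices $B_G$ and $B_H$ are cospectral, and $\tau$ matches the diagonals of their corresponding spectral projections.*

For a simple eigenvalue, this diagonal consists of the squared entries of the unit eigenvector. So all three conclusions of [1] follow.

**Almost every graph.** The following theorem is our main result.

**Theorem 1.** *Let $n\ge3$. Every generic graph $G$ on $n$ nodes, and hence almost every weighted graph, has the following properties.*

1. *$\lceil n/2\rceil+1$ steps determine $G$.*
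2. *Up to scale, only finitely many graphs have the same $\mathrm{RPF}^{\lfloor n/2\rfloor+1}$ as $G$.*
3. *Uncountably many pairwise non-isomorphic connected graphs have the same volume and the same $\mathrm{RPF}^{\lfloor n/2\rfloor}$ as $G$.*

*In particular, for even $n$, the least number of steps that determine $G$ is exactly $n/2+1$.*

The third conclusion is a parameter count. The first two say that the return probabilities become sufficient essentially as soon as they are as numerous as the weights. The Cayley–Hamilton argument of [1] does not apply in this range, since the traces supply only about half of the characteristic polynomial.

**Prescribed edge sets.** Sparse graphs and loopless graphs form null sets, so they need a separate statement.

**Theorem 2.** *If $G$ is connected, is not bipartite and has generic edge weights, then $n-1$ steps determine $G$.*

The edge set is recovered along with the weights. The eigenvalue $0$ may have any multiplicity.

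### 3.2 The limits of RPF

**Bipartite graphs.** These cannot be included in Theorem 2, because of the sign changes of singular values studied in [16]. Give $K_{a,b}$, with $a,b\ge2$, generic edge weights close to $1$. Write the off-diagonal block of $B_G$ as $C=C_1+C'$, where $C_1$ is the leading term of its singular value decomposition and $C'\ne0$ is small. Replacing $C'$ by $-C'$ preserves positivity, the Perron vector, $CC^T$ and $C^TC$. This gives a different graph with the same degrees and return probabilities at every node. The degrees are pairwise distinct, so the two graphs are not isomorphic.

**The worst case.** Without genericity, Proposition 1 cannot be substantially improved.

**Theorem 3.**

1. *For every $n\ge11$, there are connected simple unweighted graphs $G,H$ on $n$ nodes, with equal volume and equal $\mathrm{RPF}^{n-7}$, such that $P_G$ and $P_H$ are not cospectral.*
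2. *If $n\ge4$ is the order of a Hadamard matrix, there are connected weighted graphs with these properties and equal $\mathrm{RPF}^{n-2}$.*

Thus $n-1$ is optimal for infinitely many $n$. For unweighted graphs, it is optimal up to an additive constant.

## 4 Conclusion

We showed that about $n/2$ return probabilities per node are necessary and sufficient to recover almost every weighted graph, whereas even the spectrum can require $n-O(1)$ of them. For odd $n$, we have not decided whether the generic threshold is $(n+1)/2$ or $(n+3)/2$. We also leave open the best number of steps for a prescribed edge set. All results concern exact probabilities, and we make no claim about numerical stability or efficient reconstruction.

# Supplementary Material

## A Proofs

### A.1 Proving Proposition 1

**Lemma 1.** *Suppose that $\tilde M$ is an $n$-mate of $M$, or an $(n-1)$-mate that shares an eigenvalue with $M$. Then they have the same characteristic polynomial, and $m_s(\tilde M)=m_s(M)$ for all $s$. If both are diagonalizable, their corresponding spectral projections have equal diagonals.*

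*Proof.* By Newton's identities, the traces of the first $n$ powers determine the characteristic polynomial. The first $n-1$ determine it up to its constant term, which a known root then fixes. As in [1], the Cayley–Hamilton theorem gives a common recurrence of order $n$ for the two sequences $(m_s)_{s\ge0}$, so they coincide. Corresponding projections are obtained by evaluating one polynomial at $M$ and at $\tilde M$. ∎

For Proposition 1, relabel $H$ by $\tau$ and apply the lemma to $B_G$ and $B_H$, which share the eigenvalue $1$. ∎

### A.2 Proving Theorem 1

Lemmas 2 and 3 recover the eigenvector signs from the complete sequence of return probabilities. Lemmas 4–6 then allow the sequence to be cut in half.

**Lemma 2.** *Let $G$ be connected and non-bipartite, with generic edge weights $w$. The characteristic polynomial of $P_G$ is $z^r(z-1)f(z)$, where $f(0)f(1)\ne0$ and $f$ is constant or irreducible over $\mathbb Q(w)$.*

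*Proof.* Treat the weights as indeterminates. The linear forms $d_1,\dots,d_n$ are independent. Indeed, a relation $\sum c_id_i=0$ forces $c_i=-c_j$ on every edge $ij$, and so $c=0$.

Factor $\det(zD-A)$ into irreducibles $F_k\in\mathbb Q[w,z]$. Each is homogeneous in $w$. Its leading coefficient in $z$ is a rational multiple of $\prod_{i\in T_k}d_i$, where the sets $T_k$ are disjoint and cover $[n]$.

If $T_k=\emptyset$, then $F_k\in\mathbb Q[z]$, and its roots are eigenvalues for all positive weights. Take the weights to be distinct powers of $\theta$ and let $\theta\to\infty$. Then $P$ tends to the matrix of the map that sends each node along its heaviest edge. Weights cannot decrease along an orbit of this map, so its cycles have length at most two. Hence the roots of $F_k$ lie in $\{0,\pm1\}$. Since $G$ is connected and non-bipartite, $1$ is simple and $-1$ is not an eigenvalue. These factors therefore contribute exactly $z^r(z-1)$, where $r$ is the multiplicity of $0$.

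Call a node a *leaf* if it lies in just one edge. For a leaf $i$, the form $d_i$ divides row $i$, so it is itself one of the factors. The other nonempty sets $T_k$ partition the non-leaves, which induce a connected subgraph. By Gauss's lemma, it suffices to show that this partition has only one part.

Otherwise some edge $ij$ joins non-leaves in different parts. Each of $i,j$ lies in an edge avoiding the other, so $d_i,d_j,w_{ij}$ are independent linear forms. Complete them to a basis, and expand in Laurent series in $d_i,d_j$ over the field generated by the other basis elements. Every $d_l$ with $l\ne i,j$ is an invertible power series.

The sum of the squared roots of $F_k$ lies in $\mathbb Q[w][d_l^{-1}:l\in T_k]$. No $T_k$ contains both $i$ and $j$, so this sum has no term $d_i^{-1}d_j^{-1}$. But the total over $k$ is
$$\operatorname{tr}P^2=\sum_{a,b}\frac{w_{ab}^2}{d_ad_b},$$
in which that term has coefficient $2w_{ij}^2\ne0$. This is a contradiction. ∎

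**Lemma 3.** *Let $G$ be as in Lemma 2. Every diagonalizable $n$-mate $\tilde M$ of $B_G$ satisfies $\tilde M\sim B_G$.*

*Proof.* By Lemma 2, each nonzero eigenvalue $\lambda$ is simple. Let $u_\lambda$ be a real unit eigenvector of $B_G$ for it. We claim that
$$\sum_{i\in T}u_1(i)u_\lambda(i)\ne0\qquad\text{whenever }f(\lambda)=0\text{ and }\emptyset\ne T\subsetneq[n].\tag{2}$$
The sum is a nonzero multiple of $\mathbf 1_T^TD\psi$, where $\psi$ is an eigenvector of $P$ with entries in $\mathbb Q(w,\lambda)$. If it vanishes for one root of $f$, then by Galois conjugation it vanishes for all roots. In that case $\mathbf 1_T\in\operatorname{span}(\mathbf 1)+\ker P$, so $P\mathbf 1_T$ is constant. Averaging against the degrees identifies the constant, and gives
$$\mathrm{Vol}\cdot(A\mathbf 1_T)(i)=d_i\sum_{j\in T}d_j .$$
This is an identity of polynomials. But the linear form $\mathrm{Vol}$ is proportional to neither factor on the right, because the $d_j$ are independent. This proves (2).

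The spectral projection of $\tilde M$ at $\lambda\ne0$ is symmetric of rank one, so it has the form $vv^T$. By Lemma 1, $v=\sigma_\lambda u_\lambda$ for a sign matrix $\sigma_\lambda$. After conjugating $\tilde M$, we may assume $\sigma_1=I$. For a root $\lambda$ of $f$, we then have $u_1^T\sigma_\lambda u_\lambda=0=u_1^Tu_\lambda$. Subtracting and using (2) gives $\sigma_\lambda=\pm I$. Hence $\tilde M=\sum_{\lambda\ne0}\lambda u_\lambda u_\lambda^T=B_G$. ∎

**Corollary 1.** *If $G$ is generic, then $\mathrm{Vol}_GB_G$ is a generic matrix. Every $n$-mate of a generic $M\in\mathrm{Sym}_n$ is $\sim M$.*

*Proof.* The matrix $M=\mathrm{Vol}_GB_G$ has the simple eigenvalue $\mathrm{Vol}_G$, with eigenvector $D^{1/2}\mathbf 1$ of squared length $\mathrm{Vol}_G$. So $D$ and $A$ are algebraic over the field generated by the entries of $M$, and $M$ is generic. In particular its eigenvalues are distinct, so its $n$-mates are diagonalizable. Apply Lemma 3 and (F1). ∎

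**Lemma 4.** *If $n=2h+1$, then $d\Phi_{h+1}$ is invertible at every generic matrix.*

*Proof.* Since $n(h+1)=N$, by (F2) it suffices to prove injectivity at one matrix. For $M,Z\in\mathrm{Sym}_n$, consider the linear map on $\mathrm{Sym}_n$ given by
$$L(X)=\Big(\sum_{b+c=t}\operatorname{tr}(Z^aM^bXM^c)\Big)_{0\le a\le2h,\ 0\le t\le h}.$$
If $Z$ is diagonal, $L$ factors through $d\Phi_{h+1}(M)$. Injectivity of $L$ is an open condition on $(M,Z)$ and is invariant under complex orthogonal conjugation. Symmetric matrices with distinct eigenvalues are dense and orthogonally diagonalizable. So it suffices to find any pair $(M,Z)$ for which $L$ is injective.

All nondegenerate symmetric bilinear forms on $\mathbb C^n$ are equivalent. We may therefore use a basis $e_0,\dots,e_{2h}$ with $\langle e_i,e_j\rangle=1$ if $i+j=2h$ and $0$ otherwise, and work with self-adjoint operators. Take
$$Ze_i=e_{i+1},\qquad Me_i=\gamma_ie_{i-2},\qquad \gamma_i=\begin{cases}1,&i\text{ even},\\ \gamma,&i\text{ odd},\end{cases}$$
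where vectors with out-of-range indices are zero. Both operators are self-adjoint.

The operators $X_{ij}=\frac12\big(e_i\langle e_j,\cdot\rangle+e_j\langle e_i,\cdot\rangle\big)$, $i\le j$, form a basis of the self-adjoint operators. Put $d=i+j$. The $(a,t)$ coordinate of $L(X_{ij})$ is zero unless $a=2h+2t-d$, and then it equals
$$\varphi_{ij}(t)=\sum_{\substack{b+c=t\\0\le2b\le i,\ 0\le2c\le j}}\gamma_i^b\gamma_j^c .$$
Thus $L$ splits into blocks indexed by $d$. For each $d$, we need the functions $\varphi_{ij}$ with $i+j=d$ to be independent on
$$W_d=\{t:0\le t\le h,\ d-2h\le2t\le d\}.$$
Minors are polynomials in $\gamma$, so it suffices to find a suitable $\gamma$ for each $d$ separately.

*Odd $d$.* Take $\gamma=0$. Each pair $(i,j)$ has one even member $2I$, and $I$ runs exactly over $W_d$. The function $\varphi_{ij}$ is the indicator of $t\le I$, so the block is triangular and invertible.

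*Even $d=2e$.* Take $\gamma=1$. Now $W_d=[l,r]$, where $l=\max(0,e-h)$, $r=\min(e,h)$ and $l+r=e$. The pairs with $i=2I$ and with $i=2I+1$ give, respectively, the functions
$$1+\min(t,e-t,I)\quad\Big(l\le I\le \frac e2\Big),\qquad 1+\min(t,e-1-t,I)\quad\Big(l\le I\le\frac{e-1}2\Big).$$
Each family is independent, since restricting $t$ to the range of $I$ gives the nonsingular matrix $(1+\min(t,I))$. If the second family is empty we are done, so assume $l<r$.

Suppose $F_1+F_2=0$ on $[l,r]$, where $F_1,F_2$ are combinations of the two families. For $l\le t<r$, their symmetries give
$$F_2(t)=F_2(e-1-t)=-F_1(e-1-t)=-F_1(t+1)=F_2(t+1).$$
So $F_2$ is constant on $[l,r]$. If $\beta$ is the sum of its coefficients, then $F_2(l)=(l+1)\beta$ and $F_2(r)=l\beta$. Hence $\beta=0$, and $F_1=F_2=0$ on $[l,r]$. ∎

**Lemma 5.** *Suppose that $d\Phi_S$ is injective somewhere, and let $M$ be generic. Then $M$ has finitely many $S$-mates, all generic. For each mate $\tilde M$, there is a biholomorphism $\rho$ between neighbourhoods of $M$ and $\tilde M$ with $\rho(M)=\tilde M$ and $\Phi_S\circ\rho=\Phi_S$.*

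*Proof.* By (F2), $\Phi_S(\tilde M)=\Phi_S(M)$ has transcendence degree $N$. So $\tilde M$ is generic, and $d\Phi_S$ is injective there. The fibre is thus an algebraic set of isolated points, hence finite. The Zariski closure of the image is an $N$-dimensional manifold near $\Phi_S(M)$, and $\Phi_S$ is a local biholomorphism onto it at both $M$ and $\tilde M$. ∎

For even $n$ we need coordinates near a matrix whose last node is weakly attached. Let $n=k+1\ge4$ be even, let $S=n/2+1\ge3$, and write
$$M(C,t,x)=\begin{pmatrix}C&x\\x^T&t\end{pmatrix},\qquad C\in\mathrm{Sym}_k,\quad t\in\mathbb C,\quad x\in\mathbb C^k.$$
Fix a generic $C_0\in\mathrm{Sym}_k$. By Lemma 4, $\Phi_{S-1}$ is locally invertible at $C_0$.

Let $y=(y_1,\dots,y_S)$ with $y_s=(y_s',y_s'')\in\mathbb C^k\times\mathbb C$, and suppose that $(y_1',\dots,y_{S-1}')$ is near $\Phi_{S-1}(C_0)$. Define holomorphic coordinates of $y$ by
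$$\hat C=\Phi_{S-1}^{-1}(y_1',\dots,y_{S-1}'),\qquad \hat t=y_1'',\qquad \zeta=\big(y_S'-m_S(\hat C),\ (y_s''-\hat t^{\,s})_{s=2}^S\big).$$
For $y=\Phi_S(M(C,t,x))$, expansion over closed walks gives
$$y_s'=m_s(C)+\sum_{a+b+c=s-2}t^c\,(C^ax)\odot(C^bx)+O(\|x\|^4),$$
where $\odot$ is the entrywise product. Since $y$ is even in $x$, its coordinates satisfy
$$\hat C=C+O(\|x\|^2),\qquad \hat t=t,\qquad \zeta=q_{C,t}(x)+O(\|x\|^4),\tag{3}$$
locally uniformly in $(C,t)$, where $q_{C,t}$ is homogeneous quadratic in $x$. Its first block $q'_{C,t}(x)\in\mathbb C^k$ equals $t^{S-2}x\odot x$ plus terms of lower degree in $t$. Its next two coordinates are $x^Tx$ and $2t\,x^Tx+x^TCx$.

**Lemma 6.** *There are $t_0,x_0$ such that $M(C_0,t_0,x_0)$ is generic and $q=q_{C_0,t_0}$ has the following properties.*

* *(a) $\|q(x)\|\ge\kappa\|x\|^2$ for some $\kappa>0$ and all $x$, and $dq(x_0)$ is injective.*
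* *(b) For $x$ near $x_0$ and any $\tilde x$, the equality $q(\tilde x)=q(x)$ implies $\tilde x=\pm x$.*
* *(c) If a holomorphic germ $x(c)$ has $x(0)=x_0$, constant $x(c)^Tx(c)$, and $q(x(c))=q(x_0)+c\delta$, then $\delta=0$.*

*Proof.* Choose the entries of $x_0$ algebraically independent over the entries of $C_0$. The map
$$Q_t(x)=\big(t^{2-S}q'_{C_0,t}(x),\ x^TC_0x\big)$$
is a linear function of $q_{C_0,t}(x)$. As $t\to\infty$, it tends to $Q_\infty(x)=(x\odot x,\ x^TC_0x)$. The limit satisfies (a), so $Q_t$ satisfies (a) uniformly for large $t$. Also, $Q_\infty(\tilde x)=Q_\infty(x_0)$ forces $\tilde x=\sigma x_0$ for a sign matrix $\sigma$, and algebraic independence then forces $\sigma=\pm I$.

If (b) failed for arbitrarily large $t$, there would be sequences $t\to\infty$, $x\to x_0$ and $\tilde x\ne\pm x$ with $Q_t(\tilde x)=Q_t(x)$. The $\tilde x$ are bounded. After passing to a subsequence and changing sign, $\tilde x\to x_0$. Then
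$$0=Q_t(\tilde x)-Q_t(x)=dQ_t\Big(\frac{x+\tilde x}2\Big)(\tilde x-x)$$
contradicts the injectivity of $dQ_\infty(x_0)$. So (a) and (b) hold for every large $t_0$. Choose it transcendental over the entries of $C_0$ and $x_0$.

For (c), let $\Gamma$ be an irreducible component of $\{(c,x):q(x)=q(x_0)+c\delta\}$ containing the germ. By (a), the fibres of $c$ are compact algebraic sets, hence finite. So $\Gamma$ is a curve dominating the $c$-line. By (b), $xx^T$ is constant on each fibre over small $c$. It therefore agrees on $\Gamma$ with its average over the fibres, which is a rational function of $c$. By (a), this function is $O(1+|c|)$ throughout the plane, so it is a polynomial of degree at most one.

Write $x(c)=x_0+cx_1+c^2x_2+\cdots$. The coefficient of $c^2$ in $xx^T$ gives $x_1x_1^T+x_0x_2^T+x_2x_0^T=0$. Thus $v^Tx_0=0$ implies $v^Tx_1=0$, so $x_1$ is a multiple of $x_0$. Constancy of $x^Tx$ gives $x_0^Tx_1=0$, while $x_0^Tx_0\ne0$. Hence $x_1=0$ and $\delta=dq(x_0)x_1=0$. ∎

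***Proof of Theorem 1.***

**(1).** Suppose that $G$ and $H$ have the same RPF for $\lceil n/2\rceil+1$ steps. After relabelling, $\mathrm{Vol}_GB_H$ is a mate of the generic matrix $\mathrm{Vol}_GB_G$. By implication (1) of Section 2.1, it suffices to show that every $(\lceil n/2\rceil+1)$-mate $\tilde M$ of a generic $M$ is $\sim M$.

*Odd $n=2h+1$.* Lemmas 4 and 5 give $\rho$ with $m_s\circ\rho=m_s$ for $s\le h+2$. The derivative of $m_s$ at $X$ in the direction $X^2$ is $s\,m_{s+1}(X)$. So, for $s\le h+1$ and $X$ near $M$,
$$dm_s(\rho(X))\big[d\rho(X)[X^2]\big]=s\,m_{s+1}(X)=s\,m_{s+1}(\rho(X))=dm_s(\rho(X))\big[\rho(X)^2\big].$$
Since $\tilde M$ is generic, Lemma 4 gives $d\rho(X)[X^2]=\rho(X)^2$. Differentiating any identity $m_s\circ\rho=m_s$ in the direction $X^2$ now yields $m_{s+1}\circ\rho=m_{s+1}$. By induction $\tilde M$ is an $n$-mate, and Corollary 1 applies.

*Even $n$.* Keep the notation of Lemma 6, and put $p_0=(C_0,t_0,x_0)$. Define
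$$\chi_\varepsilon(y)=(\hat C,\hat t,\varepsilon^{-2}\zeta),\qquad F_\varepsilon(C,t,x)=\chi_\varepsilon\big(\Phi_S(M(C,t,\varepsilon x))\big).$$
By (3), $F_\varepsilon$ extends holomorphically to $\varepsilon=0$, with $F_0(C,t,x)=(C,t,q_{C,t}(x))$. This is an immersion at $p_0$, by Lemma 6(a).

The inverse function theorem with a parameter gives fixed neighbourhoods $U$ of $p_0$ and $\Omega$ of $F_0(p_0)$ with the following property. For all small $\varepsilon$, including $0$, the map $F_\varepsilon$ is an injective immersion on $U$, and
$$F_\varepsilon(U)\cap\Omega=\{\eta\in\Omega:R_\varepsilon(\eta)=0\},$$
where $R_\varepsilon(\eta)$ is jointly holomorphic. Explicitly, choose a linear map $\pi$ with $\pi F_0$ locally invertible, and take $R_\varepsilon(\eta)=\eta-F_\varepsilon((\pi F_\varepsilon)^{-1}(\pi\eta))$. In particular $d\Phi_S$ is injective somewhere, so Lemma 5 applies.

Let $\varepsilon\to0$ through $1,\frac12,\frac13,\dots$. Each matrix $M=M(C_0,t_0,\varepsilon x_0)$ is generic. If the claim fails, then by (F1) each has an $S$-mate $\tilde M\not\sim M$. Put
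$$\Delta_s=m_s(\tilde M)-m_s(M),\qquad \Lambda=\max_{S<s<2n}\big(\|\Delta_s\|/\varepsilon^2\big)^{1/(s-S)}.$$

**Step 1: $\Lambda$ is bounded.** Suppose that $\Lambda\to\infty$ along a subsequence. The vectors $\delta_s=\Delta_s/(\varepsilon^2\Lambda^{s-S})$ have norm at most $1$ for $0\le s<2n$. Passing to a further subsequence, we may assume that $\delta_{S+j}\to\delta$ for a fixed $j\ge1$, with $\|\delta\|=1$.

The traces of the first $n$ powers of $M/\Lambda$ and of $\tilde M/\Lambda$ tend to $0$. So the product of their characteristic polynomials tends to $z^{2n}$. The sequence $(\delta_s)_{s\ge0}$ satisfies the recurrence given by this product. Hence, for small $\varepsilon$, we have $\|\delta_s\|\le1$ for all $s$.

For $|c|\le\frac12$, let
$$g_c(z)=z\big(1+c(z/\Lambda)^j\big)^{1/S}.$$
Its power series converges on $|z|\le\Lambda$, and both spectra have radius $o(\Lambda)$. So $g_c(M)$ and $g_c(\tilde M)$ are symmetric matrices, holomorphic in $c$. For $1\le s\le S$,
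$$m_s(g_c(\tilde M))-m_s(g_c(M))=\varepsilon^2\Lambda^{s-S}\sum_{l\ge0}\binom{s/S}{l}c^l\delta_{s+jl}=\begin{cases}O(\varepsilon^2/\Lambda),&s<S,\\ \varepsilon^2c\,\delta_{S+j},&s=S.\end{cases}\tag{4}$$
Here we used that the binomial coefficients have modulus at most $1$.

For a constant $K$, the matrix $M^s$ has norm at most $K^s$, and its off-diagonal block has norm at most $\varepsilon K^s$. The series for $g_c$ therefore gives $g_c(M)=M(C',t',\varepsilon x')$ with $(C',t',x')\to p_0$, uniformly in $c$. Together with (4), this shows that
$$\eta_\varepsilon(c):=\chi_\varepsilon\big(\Phi_S(g_c(\tilde M))\big)\longrightarrow F_0(p_0)+c\,(0,0,\bar\delta)$$
uniformly. The vector $\bar\delta$ equals $\delta$ in the $n$ coordinates of $\zeta$ coming from $y_S$, and is zero elsewhere.

Fix a small closed disc about $c=0$ on which the limit lies in $\Omega$. For small $\varepsilon$, so does $\eta_\varepsilon(c)$. For each such $\varepsilon$, since $g_0(\tilde M)=\tilde M$, Lemma 5 shows that $\eta_\varepsilon(c)\in F_\varepsilon(U)$ when $c$ is close enough to $0$. By the identity theorem, $R_\varepsilon(\eta_\varepsilon(c))=0$ on the whole fixed disc.

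Letting $\varepsilon\to0$, we get $F_0(p_0)+c(0,0,\bar\delta)\in F_0(U)$. So there is a holomorphic germ $x(c)$ through $x_0$ with $q(x(c))=q(x_0)+c\bar\delta$. The coordinate $x^Tx$ comes from $y_2$, and $S\ge3$, so it is constant along this germ. Since $\bar\delta\ne0$, this contradicts Lemma 6(c).

**Step 2: the mate is trivial.** By Step 1, $\Delta_s\to0$ for $s\le n$. So the characteristic polynomial of $\tilde M$ tends to that of $M_0=M(C_0,t_0,0)$, whose roots are distinct. The spectral projections $E$ of $\tilde M$ are then polynomials in $\tilde M$ of degree less than $n$ with bounded coefficients. Hence their diagonals are bounded. They are symmetric of rank one, so $E(a,b)^2=E(a,a)E(b,b)$. It follows that $\tilde M$ is bounded.

Pass to a subsequence with $\tilde M\to M_*$. The limit is an $n$-mate of $M_0$. By Lemma 1, its projection at $t_0$ has diagonal $(0,\dots,0,1)$. Hence $M_*=M(C_*,t_0,0)$, with $m_s(C_*)=m_s(C_0)$ for all $s$. Corollary 1 gives $C_*\sim C_0$. After conjugating by a sign matrix,
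$$\tilde M=M(\tilde C,\tilde t,\varepsilon\tilde x),\qquad(\tilde C,\tilde t,\varepsilon\tilde x)\to(C_0,t_0,0).$$

The common coordinate $\zeta$ of $\Phi_S(M)=\Phi_S(\tilde M)$ is $O(\varepsilon^2)$. By (3) and Lemma 6(a), its norm is eventually at least $\frac\kappa2\|\varepsilon\tilde x\|^2$. So $\tilde x$ is bounded, and each of its limit points $x_*$ satisfies $q(x_*)=q(x_0)$. By Lemma 6(b), after passing to a subsequence and possibly changing the sign of the last node, $\tilde x\to x_0$.

Now $(\tilde C,\tilde t,\tilde x)$ and $p_0$ both lie in $U$ and have the same image under $F_\varepsilon$. They are therefore equal, which contradicts $\tilde M\not\sim M$.

**(2).** For even $n$, this follows from the first conclusion. For odd $n$, Lemmas 4 and 5 leave finitely many possibilities for $\mathrm{Vol}_GB_H$, all generic. Each such $H$ is connected, so $B_H$ determines it up to scale.

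**(3).** The rational map $A\mapsto\big(\mathrm{Vol},(P^s(i,i))_{i\le n,\,s\le\lfloor n/2\rfloor}\big)$ has constant rank near $A_G$, by (F2). This rank is at most $n\lfloor n/2\rfloor+1$, which is less than $N$ for $n\ge3$. Near $A_G$, the real fibre is thus a manifold of positive dimension, and it consists of positive matrices. Each isomorphism class contains at most $n!$ of them. ∎

### A.3 Proving Theorem 2

Relabel $H$ so that the return probabilities agree node by node. By Proposition 1, the real symmetric matrix $B_H$ is an $n$-mate of $B_G$. Lemma 3 gives $B_H\sim B_G$, and implication (1) finishes the proof. ∎

### A.4 Proving Theorem 3

**(1).** Write $n=2m+7$ or $n=2m+8$, with $m\ge2$. Take a path $v_0v_1\cdots v_{2m}$, two separate edges $xx'$ and $yy'$, and two further nodes $a,b$, called hubs. Join both hubs to $v_2,v_4,\dots,v_{2m-2}$, and add the edges $ax$ and $bv_0$. If $n$ is even, add a copy of $v_2$, adjacent to $v_1,v_3,a,b$. Finally, add

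* $ay$ and $bv_{2m}$ to obtain $G$;
* $by$ and $av_{2m}$ to obtain $H$.

The graphs are simple and connected, and they have the same degrees. Both hubs have the same degree $d$. Put
$$e_\pm=\frac{e_a\pm e_b}{\sqrt2},\qquad\alpha=\frac{e_x-e_{v_0}}{2\sqrt d},\qquad\beta=\frac{e_y-e_{v_{2m}}}{2\sqrt d}.$$
Then $B_Ge_-=\alpha+\beta$ and $B_He_-=\alpha-\beta$. The two matrices have the same compression $B_0$ to $e_-^\perp$.

Let $V_1$ consist of $x$, $y$, the even-indexed path nodes and the copy of $v_2$, if present. Let $V_2$ consist of the other non-hub nodes. Each node of $V_1$ has half of its neighbours in $V_2$ and half among the hubs. Every other node has all its neighbours in $V_1$. So the span of $D^{1/2}\mathbf 1_{V_1}$, $D^{1/2}\mathbf 1_{V_2}$ and $e_+$ is $B_0$-invariant.

Both $\alpha$ and $\beta$ are orthogonal to this span. Hence $B_0^s\alpha$ and $B_0^s\beta$ vanish at the hubs for all $s$. They therefore equal $B_*^s\alpha$ and $B_*^s\beta$, where $B_*$ is the common submatrix of $B_G$ and $B_H$ on the non-hub nodes.

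Let $R=(I-zB_0)^{-1}$ and $R_*=(I-zB_*)^{-1}$. Let $u=\alpha+\beta$ for $G$ and $u=\alpha-\beta$ for $H$. By the Schur complement formula,
$$\sum_{s\ge0}P^s(i,i)z^s=\begin{cases}e_i^TRe_i+\dfrac{z^2(e_i^TRu)^2}{1-z^2u^TRu},&i\ne a,b,\\[2ex] \dfrac12e_+^TRe_++\dfrac1{2(1-z^2u^TRu)},&i=a,b.\end{cases}$$
The sign in $u$ enters only through the cross terms
$$\alpha^TR\beta=\frac{R_*(v_0,v_{2m})}{4d},\qquad(e_i^TR\alpha)(e_i^TR\beta)=\frac{R_*(i,v_0)R_*(i,v_{2m})}{4d}.$$
Without the hubs, $v_0$ and $v_{2m}$ are at distance $2m$. So both series have nonnegative coefficients and are divisible by $z^{2m}$, and the first has a positive coefficient at $z^{2m}$.

The return probabilities therefore agree for $s\le2m+1$, and $2m+1\ge n-7$. At $s=2m+2$, those of $G$ are at least those of $H$, with strict inequality at the hubs. So the traces differ, and hence so do the spectra.

**(2).** Let $U$ be a Hadamard matrix with first column $\mathbf 1$. Take a monic polynomial with distinct real roots $\mu_1,\dots,\mu_{n-1}$. Adding a small nonzero real constant gives a polynomial with real roots $\tilde\mu_1,\dots,\tilde\mu_{n-1}$. The two lists differ, but their power sums agree up to degree $n-2$. For small $\varepsilon>0$, set
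$$A_G=\tfrac1nU\operatorname{diag}(1,\varepsilon\mu_1,\dots,\varepsilon\mu_{n-1})U^T,$$
and define $A_H$ in the same way from the $\tilde\mu_j$. These matrices are positive and symmetric, with all degrees equal to $1$. At every node,
$$P_G^s(i,i)=\frac1n\Big(1+\varepsilon^s\sum_j\mu_j^s\Big),$$
and likewise for $H$. So the graphs agree for $n-2$ steps and have different spectra. ∎
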